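\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nr}[1]{\left\|#1\right\|_{\br}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
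\newcommand{\done}{\hfill$\blacksquare$}

\title{Almost Sure Convergence of Distributed Optimization beyond Martingale Noise: The Exact Step-size Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-time-scale decentralized subgradient method for convex problems over time-varying networks, when the communication errors may be correlated, biased, heavy-tailed, or deterministic. Reisizadeh, Gokhale, Touri, and Mohajer proved that the agents converge almost surely to a common minimizer under martingale difference noise. We prove the same conclusion under a much weaker condition on the sample paths of the noise, and with fewer conditions on the step-sizes. We then determine exactly which power-law step-sizes work. If sums of $\ell$ consecutive errors have $L_p$ norm $O(\ell^H)$, then mixing steps $t^{-\mu}$ and subgradient steps $t^{-\nu}$ guarantee convergence if and only if $\mu>\max\{H,1/p\}$, $(1+\mu)/2<\nu\le1$, and $\mu+(1-2H)\nu>1-H$. The main tool is a deterministic Robbins--Siegmund lemma for perturbations that need not be absolutely summable.
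\end{abstract}

\section{Introduction}

When data are spread over a network of sensors or processors, a common model has to be computed from messages between neighbors. The usual formulation asks $n$ agents to agree on a minimizer of $f=\sum_i r_if_i$, where the convex function $f_i$ is known only to agent $i$. With exact messages, it is enough to combine local averaging with local subgradient steps~\cite{NO}.

Real messages are quantized and pass through noisy channels. A standard remedy is to damp the received information with a second vanishing step-size. Almost sure convergence of such two-time-scale methods was proved for constrained problems over i.i.d.\ networks in~\cite{SN}, and for random quantization over a fixed network in~\cite{DMR}.

The work closest to ours is by Reisizadeh, Gokhale, Touri, and Mohajer~\cite{RGTM}. They treat Lipschitz convex costs, time-varying directed networks, and martingale difference noise of bounded variance. For mixing steps $\beta_0t^{-\mu}$ and subgradient steps $\alpha_0t^{-\nu}$, their theorem gives convergence to a minimizer when
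\begin{equation}\label{eq:old}
\mu>\tfrac12,\qquad \tfrac12(1+\mu)<\nu\le1 .
\end{equation}
They ask whether this region can be enlarged, and which conditions are necessary. Li, Fu, and Fu~\cite{LFF} allow random graphs and linearly growing subgradients, with martingale difference noise and a countable (hence one-point) optimal set. More recently, strongly convex problems with row-stochastic weights and independent noise were treated in~\cite{WWC}, and convergence to the critical set of a nonsmooth problem under compressed communication was shown in~\cite{ZXL}. In the centralized setting, long memory and heavy tails were studied in~\cite{AB,CYOB} for problems with a unique solution.

When there are many minimizers, nothing pulls the iterates toward a particular one. A convergence proof must then control the series of inner products between the errors and the iterates. For martingale difference noise, its terms vanish in conditional expectation. The deterministic analysis of proximal gradient methods in~\cite{AFM} takes the convergence of such a series as a hypothesis.

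In this paper, we derive the convergence of this series from a condition on the noise alone. The resulting Theorem~\ref{thm:main} contains the main theorem of~\cite{RGTM}, and also covers uncorrelated noise, long memory, infinite variance, and deterministic quantization with error feedback. Theorem~\ref{thm:region} then gives the exact $(\mu,\nu)$-region, boundaries included, for each moment order and each growth rate of the accumulated noise. In particular, \eqref{eq:old} is exact for the noise model of~\cite{RGTM}, but the region is strictly larger when the errors cancel faster than independent ones and have more than two moments.

Section~\ref{sec:problem} describes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} applies them to specific noise models. Section~\ref{sec:prelim} collects three lemmas, which are proved in the Appendix. The two theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and Section~\ref{sec:conclusion} lists open questions.

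{\bf Notation}. We write $[n]=\{1,\dots,n\}$. Points of $\R^d$ are row vectors, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Given a positive stochastic vector $\br$, a matrix $U\in\R^{n\times d}$ with rows $U_i$ has the norm $\Nr{U}^2=\sum_ir_i\|U_i\|^2$, with inner product $\ip{\cdot}{\cdot}_\br$. For this inner product, $\Pi:=I-\ones\br^T$ is an orthogonal projection. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

An \emph{interval} $J=[a,b)$ is a finite set of consecutive positive integers. For a sequence $\xi$, we put $\xi[J]=\xi[a,b):=\sum_{t\in J}\xi(t)$ and $\Delta\xi(t):=\xi(t+1)-\xi(t)$. The intervals $[m2^j,(m+1)2^j)$, with $m\ge1$ and $j\ge0$, are \emph{dyadic}. The maximal dyadic subintervals of an interval partition it, and at most two of them have any given length. We call $\T_k:=[2^k,2^{k+1})$ the $k$-th \emph{epoch}.

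\section{Problem Formulation}\label{sec:problem}
We first recall the dynamics studied in~\cite{RGTM}, and then state our assumptions.

\subsection{Problem Statement}
Agent $i\in[n]$ holds a cost $f_i:\R^d\to\R$ and a state $\bx_i(t)$. The common objective is $f=\sum_ir_if_i$. At time $t\ge1$, agent $i$ receives $\hat\bx_i(t)=\sum_jW_{ij}(t)\bx_j(t)+\be_i(t)$, where $\be_i(t)$ is the communication error. It picks any $\bg_i(t)\in\partial f_i(\bx_i(t))$ and sets
\begin{equation}\label{eq:dyn}
\bx_i(t+1)=(1-\beta(t))\bx_i(t)+\beta(t)\hat\bx_i(t)-\alpha(t)\bg_i(t).
\end{equation}
Let $X(t)$, $E(t)$, and $G(t)$ have rows $\bx_i(t)$, $\be_i(t)$, and $\bg_i(t)$. With $A(t):=(1-\beta(t))I+\beta(t)W(t)$, we have
\begin{equation}\label{eq:mat}
X(t+1)=A(t)X(t)-\alpha(t)G(t)+\beta(t)E(t).
\end{equation}
We write $\eps(t):=\alpha(t)/\beta(t)$ and $\Phi(t:s):=A(t-1)\cdots A(s+1)$ for $t>s\ge0$, where an empty product is $I$. We say that the dynamics \emph{converge} if all the states $\bx_i(t)$ tend to one and the same minimizer of $f$.

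\subsection{Assumptions}
The \emph{tail $2$-variation} of a sequence $\xi$ is
\begin{equation}\label{eq:var}
V_\xi(t):=\sup\Big(\sum_l\|\xi[J_l]\|^2\Big)^{1/2},
\end{equation}
where the supremum is over finite families of disjoint intervals $J_l\subset[t,\infty)$. For matrix sequences we use $\Nr{\cdot}$ in~\eqref{eq:var}.

\begin{asm}[Noise]\label{asm:noise}
The processes $X(t)$, $W(t)$, and $G(t)$ are adapted to a filtration $\{\F_t\}$, and
\[\beta(t)E(t)=M(t)+P(t)+\Delta R(t),\]
where
\begin{enumerate}[(a)]
\item $M(t)$ is $\F_{t+1}$-measurable, $\E[M(t)\mid\F_t]=0$, and $\sum_t\E\Nr{M(t)}^2<\infty$;
\item $\sum_{j\ge0}V_P(2^j)<\infty$ almost surely;
\item $R(t)\to0$ and $\sum_t\hat\alpha(t)\Nr{R(t)}<\infty$ almost surely, where $\hat\alpha(t):=\beta(t)\sup_{s\ge t}\eps(s)$ and $\infty\cdot0:=0$.
\end{enumerate}
\end{asm}

\begin{asm}[Connectivity]\label{asm:graph}
The matrices $W(t)$ may be random. Almost surely,
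\begin{enumerate}[(a)]
\item $W(t)$ is non-negative, $W(t)\ones=\ones$, and $\br^TW(t)=\br^T$ for all $t$;
\item for some $\eta>0$, every nonzero entry of every $W(t)$ is at least $\eta$;
\item for some $B\ge1$ and all $t$, the edges $(j,i)$ with $\sum_{s=t}^{t+B-1}W_{ij}(s)>0$ form a strongly connected graph.
\end{enumerate}
\end{asm}

\begin{asm}[Objective Functions]\label{asm:f}
Each $f_i$ is convex and $L$-Lipschitz, and $\Xs:=\arg\min f$ is non-empty.
\end{asm}

\begin{asm}[Step-sizes]\label{asm:step}
The sequences $\alpha(t)>0$ and $\beta(t)\in(0,1]$ are deterministic and non-increasing, and
\[\beta(t)\to0,\qquad \sum_t\alpha(t)=\infty,\qquad \sum_t\frac{\alpha^2(t)}{\beta(t)}<\infty .\]
\end{asm}

\begin{remark}
No centering or adaptedness is required of $P$ and $R$. If $M=0$, every $\F_t$ can be the full $\sigma$-algebra, and Assumption~\ref{asm:noise} concerns only the sample paths of the noise. We always have $\hat\alpha\ge\alpha$, with equality if $\eps$ is non-increasing. Assumption~\ref{asm:step} gives $\sum_t\alpha^2(t)<\infty$ and, by the Cauchy--Schwarz inequality, $\sum_t\beta(t)=\infty$.
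\end{remark}

\section{Main Results}\label{sec:main}
Our first result concerns general step-sizes.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:noise}--\ref{asm:step}, there is a random point $\tilde\bx\in\Xs$ such that, almost surely, $\bx_i(t)\to\tilde\bx$ for all $i\in[n]$.
\end{theorem}
The proof is in Section~\ref{sec:proof1}.

\begin{remark}
Theorem~1 of~\cite{RGTM} assumes
\begin{equation}\label{eq:mds}
\E[\be_i(t)\mid\F_t]=0,\qquad \E[\|\be_i(t)\|^2\mid\F_t]\le\gamma,
\end{equation}
and $\sum_t\beta^2(t)<\infty$. It is therefore contained in the case $P=R=0$. It also assumes that eventually $-\Delta\beta\le c_1\beta^2$ and $-\Delta\alpha\le c_2\alpha\beta$, with small constants that depend on the network. Theorem~\ref{thm:main} needs neither inequality.
\end{remark}

For $p\in[1,\infty]$ and $H\in[0,1]$, we say that the noise is of \emph{type $(p,H)$} if, for some $C$,
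\begin{equation}\label{eq:type}
\Big\|\sum_{t\in J}E(t)\Big\|_{L_p}\le C|J|^H\qquad\text{for every interval }J.
\end{equation}
Nothing else is assumed about its law or its dependence on the states. Define
\[
\cR(p,H):=\Big\{(\mu,\nu):\ \mu>\max\{H,\tfrac1p\},\quad \tfrac12(1+\mu)<\nu\le1,\quad \mu+(1-2H)\nu>1-H\Big\}.
\]

\begin{theorem}\label{thm:region}
Let $\alpha(t)=\alpha_0t^{-\nu}$ and $\beta(t)=\beta_0t^{-\mu}$, with $\mu,\nu\ge0$, $\alpha_0>0$, and $\beta_0\in(0,1]$.
\begin{enumerate}[(a)]
\item Suppose that $(\mu,\nu)\in\cR(p,H)$ and the noise is of type $(p,H)$. Then, for almost every realization of the noise, the dynamics~\eqref{eq:dyn} converge for all weights and costs satisfying Assumptions~\ref{asm:graph} and~\ref{asm:f}, all initial states, and all choices of subgradients.
\item Suppose that $(\mu,\nu)\notin\cR(p,H)$. Then there are weights and costs satisfying Assumptions~\ref{asm:graph} and~\ref{asm:f}, and a noise of type $(p,H)$, for which the dynamics almost surely fail to converge. One can take $n\le6$, $d\le5$, $X(1)=0$, and deterministic symmetric weights with $B=1$.
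\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proof2}, where we also obtain the following answer to the question in~\cite{RGTM}.

\begin{cor}\label{cor:old}
The step-sizes of Theorem~\ref{thm:region} give almost sure convergence for all instances satisfying \eqref{eq:mds} and Assumptions~\ref{asm:graph} and~\ref{asm:f} if and only if \eqref{eq:old} holds.
\end{cor}

\begin{remark}
The null set in Theorem~\ref{thm:region}-(a) depends only on the noise. The network may therefore be chosen by an adversary who knows all past and future errors.
\end{remark}

\begin{remark}\label{rem:q}
The last inequality in $\cR(p,H)$ follows from the others when $H\ge\frac12$. For $H<\frac12$ it excludes a separate way of failing, in which the cost converts small oscillations across $\Xs$ into a drift along $\Xs$. The same example shows that Theorem~\ref{thm:main} becomes false if the $\ell_2$ norm in~\eqref{eq:var} is replaced by the $\ell_q$ norm for any $q>2$. In particular, convergence of $\sum_t\beta(t)E(t)$ is not sufficient.
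\end{remark}

\section{Examples}\label{sec:examples}
The following noise models need not satisfy~\eqref{eq:mds}.

\textbf{Uncorrelated noise.} If $\sup_s\sum_t|\E\ip{E(s)}{E(t)}_\br|<\infty$, expanding the square shows that the noise is of type $(2,\frac12)$. Since $\cR(2,\frac12)$ is the region~\eqref{eq:old}, no step-sizes are lost by dropping the martingale property.

\textbf{Long memory.} If $|\E\ip{E(s)}{E(t)}_\br|\le C(1+|t-s|)^{2H-2}$ with $\frac12<H<1$, the noise is of type $(2,H)$. This includes fractional Gaussian noise with Hurst index $H$. Convergence holds for $\mu>H$ and $\frac12(1+\mu)<\nu\le1$.

\textbf{Infinite variance.} Martingale differences with bounded $p$-th moments, $1<p<2$, are of type $(p,\frac1p)$, by the von Bahr--Esseen inequality $\E\|E[J]\|^p\le C\sum_{t\in J}\E\|E(t)\|^p$~\cite{BE}.

\textbf{Rounding with error feedback.} Let $Q$ round each coordinate to a fixed uniform grid. When the link $(j,i)$ is active, agent $j$ sends $Q(W_{ij}(t)\bx_j(t)+\mathbf q_{ij}(t))$ and stores the rounding residual as $\mathbf q_{ij}(t+1)$. Otherwise $\mathbf q_{ij}$ is unchanged. Then $\be_i(t)=-\sum_j\Delta\mathbf q_{ij}(t)$ with bounded $\mathbf q_{ij}$, so the noise is of type $(\infty,0)$. The condition $\mu>\frac12$ is replaced by $\mu+\nu>1$. For instance, $\mu=\frac13$ allows every $\nu\in(\frac23,1]$, whereas \eqref{eq:old} forces $\nu>\frac34$.

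\section{The Preliminaries}\label{sec:prelim}
The three lemmas of this section are proved in the Appendix. The first takes the place of the Robbins--Siegmund theorem~\cite{RS}.

\begin{lemma}\label{lem:RS}
Let $\bz(t+1)=\by(t)+\xi(t)$ in $\R^d$, where $\sum_{j\ge0}V_\xi(2^j)<\infty$. Let $\bx^\star\in\R^d$, and let $\zeta(t),\chi(t)\ge0$ with $\sum_t\chi(t)<\infty$. Suppose that, for all $1\le s\le t$,
\begin{align}
\|\by(t)-\bx^\star\|^2&\le\|\bz(t)-\bx^\star\|^2-\zeta(t)+\chi(t),\label{eq:RS1}\\
\|\by(t)-\bz(s)\|^2&\le\|\bz(t)-\bz(s)\|^2+\zeta(s)+\chi(t).\label{eq:RS2}
\end{align}
Then $\sum_t\zeta(t)<\infty$, and $\|\bz(t)-\bx^\star\|$ has a finite limit.
\end{lemma}

Inequality~\eqref{eq:RS2} compares the iterate with its own past, a device known from last-iterate analysis~\cite{SZ}. We use it to bound the quadratic variation of $\bz$ at every scale by the total descent $\sum_t\zeta(t)$. A dyadic form of Young's integration argument~\cite{Young} then controls the inner products of $\xi$ with $\bz$.

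The second lemma is a variant of~\cite[Lemma~1]{RGTM}.

\begin{lemma}\label{lem:mix}
Let $\{W(t)\}$ satisfy Assumption~\ref{asm:graph}, and let $\beta(t)\in(0,\frac12]$ be non-increasing. There are $C,\lambda>0$ such that, for all $U\in\R^{n\times d}$ and $t>s\ge0$,
\begin{align}
\Nr{A(t)U}^2&\le\Nr U^2-\tfrac12\beta(t)\Nr{(I-W(t))U}^2,\qquad \Nr{(A(t)-I)U}\le2\beta(t)\Nr U,\label{eq:one}\\
\Nr{\Phi(t:s)\Pi U}&\le C\,\psi(t,s)\Nr U,\qquad\text{where }\psi(t,s):=e^{-\lambda\beta[s+1,t)}.\label{eq:many}
\end{align}
\end{lemma}

The third lemma supplies the cost used in our counterexamples. Its graph has slightly tilted facets that accumulate at a segment of minimizers, in the spirit of the example for under-relaxed projections in~\cite{CRW}. For a parameter $\theta>0$ and $k\ge1$, let
\[a_k:=2^{-\theta k},\qquad\gamma_k:=\frac1{k\ln(k+1)},\qquad h_k:=\gamma_ka_k.\]
Since $\sum_k\gamma_k=\infty$, we can split the positive integers into consecutive finite \emph{runs}, each with $\sum\gamma_k\ge1$. Let $\sigma_k\in\{-1,1\}$ be constant on each run and alternate from one run to the next.

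\begin{lemma}\label{lem:phi}
There are $c_0>0$, unit vectors $\bv_k\in\R^4$ with all coordinates at least $\frac14$, and a convex Lipschitz function $\varphi\ge0$ on $\R\times\R^4$, with $\varphi(u,0)=0$ for $|u|\le3$, that have the following properties. Let $k\ge1$, $\delta_k:=c_0/k$, $|u|\le2$, and $(g^u,\bg^y)\in\partial\varphi(u,\by)$. Write $\by=s\bv_k+\by^\perp$ with $\by^\perp\perp\bv_k$. Then
\begin{enumerate}[(a)]
\item $|g^u|\le\|\by\|$, $\|\bg^y\|\le1$, $\ip{\bg^y}{\by}\ge0$, and $\ip{\bg^y}{\by^\perp}\ge0$;
\item $-\sigma_kg^u\ge-2\|\by^\perp\|/\delta_k$;
\item if $\|\by^\perp\|\le\delta_k|s|$ and $\delta_k|s|>5h_k$, then $-\sigma_kg^u=h_k$ and $\bg^y=\operatorname{sign}(s)\bv_k$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
The assumptions remain true if we discard finitely many iterations and relabel time, because $V_P$ is non-increasing. We may thus assume $\beta(t)\le\frac12$. In Sections~\ref{sec:dev} and~\ref{sec:avg}, we take $M=0$ and work on any one sample path on which Assumptions~\ref{asm:noise}-(b),(c) and~\ref{asm:graph} hold. Section~\ref{sec:mart} restores $M$.

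\subsection{Deviation of the States from a Corrected Average}\label{sec:dev}
Let $\tilde X(t):=X(t)-R(t)$, $\bz(t):=\br^T\tilde X(t)$, and $\delta(t):=\Nr{X(t)-\ones\bz(t)}$. We claim that
\begin{equation}\label{eq:cons}
\delta(t)\to0\qquad\text{and}\qquad\sum_t\alpha(t)\delta(t)<\infty.
\end{equation}
With $U(t):=P(t)-\alpha(t)G(t)$, equation~\eqref{eq:mat} becomes
\begin{equation}\label{eq:tilde}
\tilde X(t+1)=A(t)\tilde X(t)+U(t)+(A(t)-I)R(t).
\end{equation}
We have $X-\ones\bz=\Pi\tilde X+R$, and $\Pi$ commutes with $A(t)$. Hence Lemma~\ref{lem:mix} gives $\delta\le\delta'+\delta''+\Nr R$, where
\[
\delta'(t):=\Big\|\Phi(t:0)\Pi\tilde X(1)+\sum_{s<t}\Phi(t:s)\Pi U(s)\Big\|_\br,\qquad
\delta''(t):=C\sum_{s<t}\psi(t,s)\beta(s)\Nr{R(s)}.
\]
We check~\eqref{eq:cons} for each of the three terms. For $\Nr R$, it follows from Assumption~\ref{asm:noise}-(c).

For $\delta''$, comparison with $\int_0^\infty e^{-\lambda x}dx$ gives $\sum_{s<t}\psi(t,s)\beta(s)\le C$ and $\sum_{t>s}\psi(t,s)\beta(t)\le C$. Since $R(s)\to0$, and $\psi(t,s)\to0$ for fixed $s$, we get $\delta''(t)\to0$. Moreover, $\alpha(t)\beta(s)\le\hat\alpha(s)\beta(t)$ for $t>s$. Exchanging the sums gives $\sum_t\alpha(t)\delta''(t)\le C\sum_s\hat\alpha(s)\Nr{R(s)}<\infty$.

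For $\delta'$, split time into consecutive intervals $J_l=[s_l,s_{l+1})$ with $\frac12\le\beta[J_l]\le1$. Let $o_l$ be the maximum of $\Nr{U[J]}$ over intervals $J\subset J_l$. By the Cauchy--Schwarz inequality, $\alpha[J_l]^2\le\sum_{t\in J_l}\alpha^2(t)/\beta(t)$, so
\[\sum_lo_l^2\le2V_P(1)^2+2L^2\sum_t\frac{\alpha^2(t)}{\beta(t)}<\infty.\]
For $s_l\le t\le s_{l+1}$, summation by parts gives
\[\sum_{s=s_l}^{t-1}\Phi(t:s)U(s)=U[s_l,t)+\sum_{s=s_l}^{t-1}\Phi(t:s)(A(s)-I)\,U[s_l,s).\]
By~\eqref{eq:one}, this matrix has norm at most $3o_l$. Applying~\eqref{eq:many} to the contribution of each earlier interval, we obtain, for $t\in J_l$,
\[\delta'(t)\le b_l:=Ce^{-\lambda l/2}+C\sum_{m\le l}e^{-\lambda(l-m)/2}o_m.\]
The convolution of an $\ell_1$ sequence with an $\ell_2$ sequence is in $\ell_2$, so $\sum_lb_l^2<\infty$. Thus $\delta'(t)\to0$ and $\sum_t\beta(t)\delta'(t)^2<\infty$. Since $2\alpha\delta'\le\alpha^2/\beta+\beta(\delta')^2$, this proves~\eqref{eq:cons}.

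\subsection{Convergence of the Corrected Average to an Optimal Point}\label{sec:avg}
Multiplying~\eqref{eq:tilde} by $\br^T$ gives $\bz(t+1)=\by(t)+\xi(t)$, where $\by(t):=\bz(t)-\alpha(t)\br^TG(t)$ and $\xi(t):=\br^TP(t)$. Note that $V_\xi\le V_P$. For any $\bx\in\R^d$, Assumption~\ref{asm:f} gives
\[
\ip{\bg_i(t)}{\bz(t)-\bx}\ge f_i(\bx_i(t))-f_i(\bx)-L\|\bx_i(t)-\bz(t)\|\ge f_i(\bz(t))-f_i(\bx)-2L\|\bx_i(t)-\bz(t)\|.
\]
Since $\sum_ir_i\|\bx_i(t)-\bz(t)\|\le\delta(t)$, it follows that
\begin{equation}\label{eq:basic}
\|\by(t)-\bx\|^2\le\|\bz(t)-\bx\|^2-2\alpha(t)\big(f(\bz(t))-f(\bx)\big)+\chi(t),
\end{equation}
where $\chi(t):=4L\alpha(t)\delta(t)+L^2\alpha^2(t)$ is summable by~\eqref{eq:cons}.

Set $\zeta(t):=2\alpha(t)(f(\bz(t))-\min f)$. Taking $\bx=\bx^\star\in\Xs$ in~\eqref{eq:basic} gives~\eqref{eq:RS1}. Taking $\bx=\bz(s)$ with $s\le t$ gives~\eqref{eq:RS2}, because $\alpha(t)\le\alpha(s)$. By Lemma~\ref{lem:RS}, $\sum_t\zeta(t)<\infty$, and $\|\bz(t)-\bx^\star\|$ converges for every $\bx^\star\in\Xs$.

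As $\sum_t\alpha(t)=\infty$, we have $\liminf_tf(\bz(t))=\min f$. So the bounded sequence $\bz(t)$ has a cluster point $\tilde\bx\in\Xs$, and the limit of $\|\bz(t)-\tilde\bx\|$ must be zero. By~\eqref{eq:cons}, $X(t)\to\ones\tilde\bx$.

\subsection{Almost Sure Convergence in the Presence of a Martingale Term}\label{sec:mart}
For $T\ge1$, define a process in which $M$ is switched off at time $T$. Let $X^{(T)}(T)=X(T)$ and
\[X^{(T)}(t+1)=A(t)X^{(T)}(t)-\alpha(t)G^{(T)}(t)+\beta(t)E(t)-M(t),\qquad t\ge T.\]
Here $G^{(T)}(t)$ consists of the subgradients of least norm at the rows of $X^{(T)}(t)$, which is a Borel selection. By~\eqref{eq:mat}, $\beta(t)E(t)$ is $\F_{t+1}$-measurable, so $X^{(T)}$ is adapted. By the case $M=0$, it converges almost surely to a point of the closed set $\mathcal S:=\{\ones\bx:\bx\in\Xs\}$.

Let $D:=X-X^{(T)}$ and $\Gamma:=G-G^{(T)}$, so that $D(t+1)=A(t)D(t)-\alpha(t)\Gamma(t)+M(t)$. Convexity gives $\ip D\Gamma_\br\ge0$. Dropping the time index, we get
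\[-2\alpha\ip{AD}\Gamma_\br\le2\alpha\beta\ip{(I-W)D}\Gamma_\br\le\tfrac12\beta\Nr{(I-W)D}^2+\alpha^2\Nr\Gamma^2.\]
Together with~\eqref{eq:one} and $\Nr\Gamma\le2L$, this yields
\[\E\big[\Nr{D(t+1)}^2\mid\F_t\big]\le\Nr{D(t)}^2+\E[m(t)\mid\F_t],\qquad m(t):=8L^2\alpha^2(t)+\Nr{M(t)}^2.\]
Hence $\Nr{D(t)}^2+\E[\sum_{s\ge t}m(s)\mid\F_t]$ is a non-negative supermartingale for $t\ge T$. Since $D(T)=0$, the maximal inequality gives, for each $\tau>0$,
\[\Pr\Big[\sup_{t\ge T}\Nr{X(t)-X^{(T)}(t)}>\tau\Big]\le\tau^{-2}\sum_{s\ge T}\E\,m(s).\]
The right side tends to zero as $T\to\infty$. So, almost surely, for every rational $\tau>0$ the sequence $X(t)$ eventually stays within $\tau$ of a sequence converging to a point of $\mathcal S$. It is therefore a Cauchy sequence with limit in $\mathcal S$. \done

\section{Proof of Theorem~\ref{thm:region}}\label{sec:proof2}
Put $\xi(t):=\beta(t)E(t)$. Since $\beta$ is non-increasing, summation by parts shows that
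\begin{equation}\label{eq:abel}
\xi[a,b)/\beta(a)\ \text{ is a deterministic convex combination of the sums }E[a,t),\ a<t\le b.
\end{equation}
When $H<\mu<\nu\le1$, we use the exponents $\rho:=(\nu-\mu)/(1-H)\in(0,\nu)$ and
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\mu+(1-2H)\nu}{1-H}-1=2\nu-1-\rho=2\mu-1+(1-2H)\rho=\mu+\nu-1-H\rho.
\end{equation}
Near time $t$, the bound $\beta\ell^H$ on the noise and the total step $\alpha\ell$ are comparable for windows of length $\ell=t^\rho$.

\subsection{Convergence inside the Region}
Let $(\mu,\nu)\in\cR(p,H)$. Then Assumption~\ref{asm:step} holds, $\mu<\nu$, $\hat\alpha=\alpha$, and $\kappa>0$. We verify Assumption~\ref{asm:noise} with $M=0$, and with $P$ and $R$ built from the noise alone. Part~(a) then follows from the pathwise argument of Sections~\ref{sec:dev} and~\ref{sec:avg}.

For $0\le j\le k$, let $N_q(k,j)$ be the $\ell_q$ norm of the $2^{k-j}$ numbers $\Nr{\xi[J]}$, where $J\subset\T_k$ is dyadic of length $2^j$. By~\eqref{eq:type}, \eqref{eq:abel}, and Jensen's inequality, for $1\le q\le p$,
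\begin{equation}\label{eq:moment}
\E N_q(k,j)\le C\,2^{-\mu k+(k-j)/q+Hj}\le C\,2^{-k(\mu-\max\{H,1/q\})}.
\end{equation}
Split $\T_k$ into blocks of length $K_k$, where $K_k:=1$ if $\mu>\frac12$ and $K_k:=2^{\lfloor\rho k\rfloor}$ if $\mu\le\frac12$. For $t$ in a block $[a,b)$, define
\[R(t):=\xi[a,t),\qquad P(t):=\begin{cases}\xi[a,b)&\text{if }t=b-1,\\0&\text{otherwise.}\end{cases}\]
Then $\xi=P+\Delta R$.

\emph{The term $P$.} For an interval $J$, the sum $P[J]$ is the sum of $\xi$ over the blocks whose last element lies in $J$. These blocks form an interval, whose maximal dyadic subintervals in $\T_k$ have length at least $K_k$. Disjoint intervals $J$ give disjoint unions of blocks. Minkowski's inequality therefore gives
\begin{equation}\label{eq:chain}
V_P(2^l)\le\sqrt2\,\sum_{k\ge l}\ \sum_{j:\,K_k\le2^j\le2^k}N_2(k,j).
\end{equation}
If $\mu>\frac12$, we use $N_2\le N_q$ with $q=\min\{p,2\}$, and the last bound in~\eqref{eq:moment}. If $\mu\le\frac12$, then $p>2$ and $H<\frac12$. In that case \eqref{eq:kappa} and~\eqref{eq:moment} give, for $2^j\ge K_k$,
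\[\E N_2(k,j)\le C\,2^{k(1/2-\mu)}K_k^{H-1/2}\le C\,2^{-\kappa k/2}.\]
In both cases, each term of~\eqref{eq:chain} has expectation at most $C2^{-ck}$. Hence $\E\sum_lV_P(2^l)<\infty$.

\emph{The term $R$.} If $\mu>\frac12$, then $R=0$. Otherwise, \eqref{eq:type}, \eqref{eq:abel}, and~\eqref{eq:kappa} give
\[\E\sum_{t\in\T_k}\alpha(t)\Nr{R(t)}\le C\,2^{k(1-\nu-\mu)}K_k^H\le C\,2^{-\kappa k},\]
which is summable. Also $\max_{t\in\T_k}\Nr{R(t)}\le2\sum_{j\le k}N_p(k,j)$, whose expectation is summable in $k$ by~\eqref{eq:moment}. So $R(t)\to0$ almost surely, and part~(a) is proved.

\subsection{Elementary Obstructions}\label{sec:easy}
We prove part~(b) in six cases, always with uniform $\br$ and $X(1)=0$. In the first four, $n=2$, $d=1$, $W(t)=\frac12\ones\ones^T$, and both agents receive the same error $e(t)$.

\emph{Case 1: $\mu\le1/p$.} Take $f_i=0$ and $e=\Delta w$. Here $w(t)=0$ for odd $t$. For even $t$, independently, $w(t)=t^{1/p}$ with probability $1/t$, and $w(t)=0$ otherwise. Then $\|e[J]\|_{L_p}\le2$ for all $J$. By the Borel--Cantelli lemma, the increments $\beta(t)e(t)$ of the states almost surely have size at least $\beta_0$ infinitely often.

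\emph{Case 2: $0<\mu\le H$.} Take $f_i=0$ and $e(t)=t^H-(t-1)^H\ge Ht^{H-1}$. Then $0\le e[J]\le|J|^H$, while $\sum_t\beta(t)e(t)=\infty$.

\emph{Case 3: $\nu>1$.} Take $e=0$ and $f_i(x)=|x-x^\star|$, where $x^\star=1+\sum_t\alpha(t)$. The states never exceed $x^\star-1$.

\emph{Case 4: $\nu\le\min\{\mu,1\}$.} Take $e=0$, $f_1(x)=-x$, and $f_2(x)=x$. The difference $w=x_1-x_2$ satisfies $\Delta w=2\alpha-\beta w$. If $w(t)\to0$, then eventually $\Delta w\ge\alpha$, since $\beta/\alpha$ is bounded. This contradicts $\sum_t\alpha(t)=\infty$.

Every other pair outside $\cR(p,H)$ belongs to one of the following cases.

\emph{Case 5:} $0<\mu<\nu\le\frac12(1+\mu)$.

\emph{Case 6:} $\mu>H$, $\frac12(1+\mu)<\nu\le1$, and $\mu+(1-2H)\nu\le1-H$.

In both cases $0<\mu<\nu<1$. (In Case~6, $\nu=1$ would give $\mu\le H$.)

\subsection{Drift along the Optimal Set}\label{sec:drift}
Cases 5 and 6 share one argument. The states are $\bx_i=(u_i,\by_i)\in\R\times\R^4$. The costs depend on $u$ only through the function $\varphi$ of Lemma~\ref{lem:phi} and through $\phi(u):=\max\{|u|-1,0\}$, and $\Xs=[-1,1]\times\{0\}$. The mean $\bar u$ of the $u_i$ satisfies
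\[\Delta\bar u(t)=-c_1\alpha(t)\big(g^u(t)+\omega(t)\big),\]
where $c_1>0$ is a constant, $g^u(t)$ is the first coordinate of a subgradient of $\varphi$, and $\omega(t)$ is a subgradient of $\phi$, each taken at the state of a fixed agent.

Suppose, for a contradiction, that all states converge to $(u^\star,0)\in\Xs$. Then Lemma~\ref{lem:phi} applies at all large times. In each case we will deduce that
\begin{equation}\label{eq:drift}
-\sigma_k\sum_{t\in\T_k}\alpha(t)g^u(t)\ge c\gamma_k\qquad\text{for all large }k.
\end{equation}
This is impossible. Indeed, let $\sigma=-1$ if $u^\star\ge0$, and $\sigma=1$ otherwise. Then $\sigma\omega(t)\le0$ for large $t$. By~\eqref{eq:drift}, $\sigma\bar u$ increases by at least $c_1c$ over the epochs of each sufficiently late run with $\sigma_k=\sigma$. There are infinitely many such runs, so $\bar u$ does not converge.

From now on $k$ is large. Let $\alpha_k:=\alpha(2^k)$, so that $\alpha_k/2\le\alpha(t)\le\alpha_k$ on $\T_k$. Call $t\in\T_k$ \emph{early} if $t<2^k+k^2/\alpha_k$, and \emph{late} otherwise. There are $o(2^k)$ early times, and their steps $\alpha(t)$ sum to $O(k^2)$. Suppose that $b\ge0$ and a non-negative sequence $w$ satisfies
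\begin{equation}\label{eq:settle}
(w(t+1)-b)_+\le(1-c\alpha(t))\,(w(t)-b)_+\qquad\text{for }t\in\T_k.
\end{equation}
Then $w(t)\le b+w(2^k)$ throughout $\T_k$, and $w(t)\le b+w(2^k)e^{-ck^2/2}$ at late times and at $t=2^{k+1}$.

In both cases the parameter of Lemma~\ref{lem:phi} will satisfy $0<\theta\le1-\nu$, so that
\begin{equation}\label{eq:size}
2^k\alpha_kh_k\ge\alpha_0\gamma_k.
\end{equation}

\subsection{Case 5: Drift Caused by the Network}
Take $\theta=\nu-\mu$, so that $\eps(t)$ is comparable to $a_k$ on $\T_k$. Let $n=6$ and $E=0$. Writing $y^{(i)}$ for the $i$-th coordinate of $\by$, set
\[f_i=-4y^{(i)}\quad(i\le4),\qquad f_5=\varphi(u,\by),\qquad f_6=12\|\by\|+\phi(u).\]
The sum of these costs is at least $4\|\by\|+\phi(u)$ and vanishes on $[-1,1]\times\{0\}$, which is therefore $\Xs$. On $\T_k$, $k\ge1$, use the symmetric stochastic matrix whose nonzero off-diagonal entries are
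\[W_{i5}=W_{5i}=\tfrac18v_k^{(i)},\qquad W_{i6}=W_{6i}=\tfrac14-\tfrac18v_k^{(i)}\qquad(i\le4),\]
and let $W(1)=W(2)$. Assumption~\ref{asm:graph} holds with $B=1$ and $\eta=\frac1{32}$. Put $\Lambda_k:=I-W(2^k)$.

\emph{An equilibrium.} Let $b_k:=16/(2\sum_iv_k^{(i)}-1)\in[\frac{16}3,16]$, and let $\mathbf d_1,\dots,\mathbf d_4$ be the standard basis of $\R^4$. Define $Z_k,G_k\in\R^{6\times4}$ by their rows:
\[
\begin{array}{c|ccc}
&i\le4&i=5&i=6\\\hline
Z_k&16\mathbf d_i+\frac12v_k^{(i)}b_k\bv_k&b_k\bv_k&0\\
G_k&-4\mathbf d_i&\bv_k&4\sum_j\mathbf d_j-\bv_k
\end{array}
\]
Then $\Lambda_kZ_k+G_k=0$. The first five rows follow by substitution, and the sixth follows because the rows of both terms sum to zero.

\emph{Tracking the equilibrium.} Let $Y(t)$ and $G^y(t)$ be the last four columns of $X(t)$ and $G(t)$. For $2^k\le t\le2^{k+1}$, put $D(t):=Y(t)/\eps(t)-Z_k$ and $w(t):=\|D(t)\|^2$. For $t\in\T_k$,
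\begin{equation}\label{eq:track}
Y(t+1)/\eps(t)-Z_k=D(t)-\beta(t)\big(\Lambda_kD(t)+G^y(t)-G_k\big).
\end{equation}
We claim that $\ip{G^y-G_k}D\ge\|D_6\|$. The first four rows contribute zero. Since $h_k=o(\delta_ka_k)$, Lemma~\ref{lem:phi}-(c) shows that $\bv_k$ is a subgradient of $\varphi(u_5(t),\cdot)$ at $\eps(t)b_k\bv_k$. So the fifth row contributes a non-negative amount, by monotonicity of the subdifferential. The sixth row contributes at least $(12-9)\|D_6\|$, which proves the claim.

The graph is connected with weights at least $\frac1{32}$, so $\ip{\Lambda_kD}D+\|D_6\|^2\ge cw$. Since $\|D_6\|\le\sqrt w$, we obtain
\[\ip{\Lambda_kD}D+\|D_6\|\ge c\min\{w,\sqrt w\}.\]
Now square~\eqref{eq:track}. We have $\|\Lambda_kD\|^2\le2\ip{\Lambda_kD}D$, the matrices $G^y$, $G_k$, and $Z_k$ are bounded, and $\eps(t)/\eps(t+1)=1+O(1/t)$. Therefore
\begin{equation}\label{eq:w}
w(t+1)\le w(t)-c\beta(t)\min\{w(t),\sqrt{w(t)}\}+C\Big(\beta^2(t)+\frac{1+w(t)}t\Big).
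\end{equation}
Since $Y(t)\to0$ and $\eps(t)\to0$, we have $\sqrt w\le1/\eps$, and hence $\beta\min\{w,\sqrt w\}\ge\alpha w$. Also, $1/t=o(\alpha(t))$ and $\beta^2(t)+1/t=o(\beta(t)k^{-4})$. Thus \eqref{eq:w} gives $w(t+1)\le(1-c\alpha(t))w(t)$ when $w(t)\ge k^{-4}$, and $w(t+1)\le2k^{-4}$ otherwise. This implies~\eqref{eq:settle} with $b=2k^{-4}$.

As $w(2^k)\le\eps(2^k)^{-2}$, we conclude that $w(t)\le3k^{-4}$ at late times and at $t=2^{k+1}$. In particular, $Y/\eps$ is bounded at the starts of the epochs. By~\eqref{eq:settle}, it is then bounded at all times.

\emph{The drift.} At late times, $\by_5(t)=\eps(t)(b_k\bv_k+O(k^{-2}))$, so Lemma~\ref{lem:phi}-(c) gives $-\sigma_kg^u(t)=h_k$. By Lemma~\ref{lem:phi}-(a), the early times contribute $O(k^2a_k)=o(\gamma_k)$ to the sum in~\eqref{eq:drift}. With~\eqref{eq:size}, this proves~\eqref{eq:drift}.

\subsection{Case 6: Drift Caused by the Noise}
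Take $\theta=\nu-\rho=\mu-H\rho>0$. Since $\kappa\le0$, \eqref{eq:kappa} gives $\theta\le1-\nu$. Also $\theta\le\mu<2\nu-1$. Adding these two bounds gives
\begin{equation}\label{eq:theta}
2\theta<\nu.
\end{equation}
Let $n=2$ and $W(t)=\frac12\ones\ones^T$. Both agents have the cost $\varphi(u,\by)+\|\by\|+\phi(u)$, use the same rule to select subgradients, and receive the same error $(0,\be(t))$. They then share one state $(u(t),\by(t))$, and
\[\by(t+1)=\by(t)-\alpha(t)\bg(t)+\beta(t)\be(t).\]
For large $t$ we have $\|\by\|\le1$. Lemma~\ref{lem:phi}-(a) and the term $\|\by\|$ in the cost then give
\begin{equation}\label{eq:g}
\|\bg\|\le2,\qquad\ip\bg\by\ge\|\by\|,\qquad\ip\bg{\by^\perp}\ge\|\by^\perp\|^2.
\end{equation}

\emph{The noise.} Let $\be(1)=0$. For $k\ge1$, split $\T_k$ into blocks of length $K_k:=2^{\lfloor\rho k\rfloor}$. Their number is even, and $\alpha_kK_k$ is comparable to $a_k$. Set $\be(t)=\pm3\eps(2^k)\bv_k$, with the sign alternating from block to block.

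Group the blocks into consecutive pairs. The noise sums to zero over each pair. Over $\ell$ consecutive times within a pair, its sum has norm at most
\[3\eps(2^k)\min\{\ell,K_k\}\le3\eps(2^k)K_k^{1-H}\ell^H\le C\ell^H.\]
An interval covers at most two pairs partially. So the noise is of type $(\infty,H)$, and hence of type $(p,H)$. By~\eqref{eq:abel}, we also have
\begin{equation}\label{eq:amp}
\Big\|\sum_{t\in J}\beta(t)\be(t)\Big\|\le Ca_k\qquad\text{for every interval }J\subset\T_k.
\end{equation}

\emph{Early times.} Let $\tilde\by(t):=\by(t)+\sum_{s\ge t}\beta(s)\be(s)$. By~\eqref{eq:amp}, the series converges and $\|\tilde\by-\by\|\le Ca_k$ on $\T_k$. In particular $\|\tilde\by\|\le1$, and \eqref{eq:g} gives $\ip\bg{\tilde\by}\ge\|\tilde\by\|^2-Ca_k$. Since $\Delta\tilde\by=-\alpha\bg$ and $\alpha_k\le Ca_k$,
\[\|\tilde\by(t+1)\|^2\le(1-2\alpha(t))\|\tilde\by(t)\|^2+C\alpha(t)a_k.\]
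This is~\eqref{eq:settle} with $b=Ca_k$. Applying it on two consecutive epochs gives $\|\by(t)\|\le C\sqrt{a_k}$ on $\T_k$. By Lemma~\ref{lem:phi}-(a), the early times contribute $O(k^2\sqrt{a_k})=o(\gamma_k)$ to the sum in~\eqref{eq:drift}.

\emph{Late times.} On $\T_k$ the noise is parallel to $\bv_k$, so \eqref{eq:g} gives
\[\|\by^\perp(t+1)\|^2\le(1-2\alpha(t))\|\by^\perp(t)\|^2+4\alpha^2(t).\]
This is~\eqref{eq:settle} with $b=2\alpha_k$. By~\eqref{eq:theta}, at late times we have $\|\by^\perp(t)\|\le\sqrt{3\alpha_k}=o(\delta_kh_k)$. Lemma~\ref{lem:phi}-(b) then gives $-\sigma_kg^u(t)\ge-o(h_k)$, uniformly over late times.

The noise term $\beta(t)\be(t)$ has norm at least $3\alpha(t)$, while $\|\bg\|\le2$. So within each block, $s(t):=\ip{\by(t)}{\bv_k}$ moves in one direction by at least $\alpha_k/2$ per step. Hence $|s(t)|\ge\alpha_kK_k/16\ge ca_k$ at all but $K_k/4+1$ times of the block. At least $2^k/2$ times in $\T_k$ are late and satisfy this bound. At each of them, Lemma~\ref{lem:phi}-(c) gives $-\sigma_kg^u(t)=h_k$. With~\eqref{eq:size}, this proves~\eqref{eq:drift} and completes the proof of Theorem~\ref{thm:region}. \done

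\subsection{Proofs of Corollary~\ref{cor:old} and Remark~\ref{rem:q}}
Noise satisfying~\eqref{eq:mds} is of type $(2,\frac12)$, so \eqref{eq:old} is sufficient. If $\mu\le\frac12$, take $f_i=0$ and let all agents receive the same i.i.d.\ symmetric signs $e(t)$. The series $\sum_t\beta(t)e(t)$ then diverges almost surely. Every other pair outside~\eqref{eq:old} falls under Case 3, 4, or 5, where $E=0$. This proves the corollary.

For the remark, use Case~6 with $H=0$, $\mu=\frac15$, and $\nu=\frac45$. Assumption~\ref{asm:step} holds, and $\theta=1-\nu$, so $\sum_{t\in\T_k}\Nr{\xi(t)}\le C/a_k$. By~\eqref{eq:amp}, disjoint intervals $J_l\subset\T_k$ satisfy $\sum_l\Nr{\xi[J_l]}^q\le Ca_k^{q-2}$. For every $q>2$, the tail $q$-variation of $\xi$ at time $2^k$ therefore decays geometrically in $k$, yet the dynamics do not converge. \done

\section{Conclusion}\label{sec:conclusion}
We have shown that the two-time-scale decentralized subgradient method converges to a single minimizer without a martingale assumption on the communication errors. For power-law step-sizes, we have found the exact convergence region for every noise type $(p,H)$.

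This exactness refers to the worst case over costs, networks, and noise of a given type. A particular noise law, or smoother costs, may allow a larger region. Necessary conditions for general step-size sequences, convergence rates, and an extension to the unbounded subgradients of~\cite{LFF} are left for future work.

\appendix
\section*{Appendix: Proof of Preliminaries}

{\it Proof of Lemma~\ref{lem:RS}}: By translation, assume $\bx^\star=0$. Write $V:=V_\xi$, $\bar\chi:=\sum_t\chi(t)$, and $\cV_a:=\sum_{j\ge0}V(\max\{2^j,a\})$. Then $\cV_a\le\cV_1<\infty$, and $\cV_a\to0$ by dominated convergence. For every $\bx$,
\[\|\bz(t+1)-\bx\|^2=\|\by(t)-\bx\|^2+2\ip{\xi(t)}{\bz(t+1)-\bx}-\|\xi(t)\|^2.\]
Let $S(s,k):=\sum_{t=s}^{s+k-1}\ip{\xi(t)}{\bz(t+1)-\bz(s)}$. Then \eqref{eq:RS1} and~\eqref{eq:RS2} give
\begin{align}
\|\bz(t+1)\|^2&\le\|\bz(t)\|^2-\zeta(t)+\chi(t)+2\ip{\xi(t)}{\bz(t+1)},\label{eq:A1}\\
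\|\bz(s+k)-\bz(s)\|^2&\le k\zeta(s)+\chi[s,s+k)+2S(s,k).\label{eq:A2}
\end{align}
Fix a horizon $N$. For $k\in\{1,2,4,\dots\}$, define
\[Q_k^2:=\frac1k\sum_{s=k}^{N-k}\|\bz(s+k)-\bz(s)\|^2,\qquad S_k:=\frac1k\sum_{s=k}^{N-k}|S(s,k)|,\]
where empty sums are zero. Put $Q:=\max_kQ_k$, $Z:=\max_{t\le N}\|\bz(t)\|$, and $\Theta:=\zeta[1,N)$. We will bound these three numbers independently of $N$.

\emph{Step 1: descent controls variation.} We have
\[S(s,2k)=S(s,k)+S(s+k,k)+\ip{\xi[s+k,s+2k)}{\bz(s+k)-\bz(s)}.\]
Grouping the values of $s$ by their residue modulo $k$ shows that $\sum_{s\ge k}\|\xi[s,s+k)\|^2\le kV(k)^2$. Take absolute values in the identity, sum over $2k\le s\le N-2k$, and apply the Cauchy--Schwarz inequality. This gives $S_{2k}\le S_k+\frac12V(k)Q$. Since $S_1\le V(1)Q$, we get $S_k\le2\cV_1Q$ for all $k$. Summing~\eqref{eq:A2} over $k\le s\le N-k$ and dividing by $k$ now gives $Q^2\le\Theta+\bar\chi+4\cV_1Q$. Hence
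\begin{equation}\label{eq:A3}
Q^2\le2(\Theta+\bar\chi)+16\cV_1^2.
\end{equation}

\emph{Step 2: variation controls the inner products.} We claim that, for $1\le a<b\le N$,
\begin{equation}\label{eq:A4}
\Big|\sum_{t=a}^{b-1}\ip{\xi(t)}{\bz(t+1)}\Big|\le\cV_a(2Z+Q).
\end{equation}
For a dyadic interval $J\subset[a,b)$, let $\bz_J$ be the mean of $\bz(t+1)$ over $t\in J$, and let $\Psi(J):=\ip{\xi[J]}{\bz_J}$. If $J$ has left and right halves $J'$ and $J''$ of length $k$, then
\begin{equation}\label{eq:A5}
\Psi(J')+\Psi(J'')-\Psi(J)=\tfrac12\ip{\xi[J']-\xi[J'']}{\bz_{J'}-\bz_{J''}}.
\end{equation}
Halve the maximal dyadic subintervals of $[a,b)$ repeatedly, down to single points. This writes the sum in~\eqref{eq:A4} as the sum of $\Psi(J)$ over the maximal intervals, plus the sum of~\eqref{eq:A5} over all dyadic $J\subset[a,b)$ with $|J|\ge2$.

The first part is at most $2\cV_aZ$ in absolute value. For the second, Jensen's inequality gives
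\[\|\bz_{J'}-\bz_{J''}\|^2\le\frac1k\sum_{t\in J'}\|\bz(t+1+k)-\bz(t+1)\|^2.\]
Over all $J$ of length $2k$, these terms sum to at most $Q_k^2$. The terms $\|\xi[J']-\xi[J'']\|^2$ sum to at most $2V(\max\{k,a\})^2$. So the intervals of length $2k$ contribute at most $V(\max\{k,a\})Q$. Summing over $k$ proves~\eqref{eq:A4}.

\emph{Step 3: closing the estimates.} Summing~\eqref{eq:A1} and using~\eqref{eq:A4}, we find
\[\max\{Z^2,\Theta\}\le\|\bz(1)\|^2+\bar\chi+2\cV_1(2Z+Q).\]
With~\eqref{eq:A3}, this gives $Z^2+Q^2\le C(1+Z+Q)$, where $C$ does not depend on $N$. Thus $Z$, $Q$, and $\Theta$ are bounded uniformly in $N$, and in particular $\sum_t\zeta(t)<\infty$.

Since $\cV_a\to0$, \eqref{eq:A4} now shows that $\sum_t\ip{\xi(t)}{\bz(t+1)}$ converges. By~\eqref{eq:A1}, the sequence
\[\|\bz(t)\|^2-\sum_{s<t}\big(\chi(s)+2\ip{\xi(s)}{\bz(s+1)}\big)\]
is non-increasing. It is also bounded below, so it converges, and hence so does $\|\bz(t)\|$. \done

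\medskip
{\it Proof of Lemma~\ref{lem:mix}}: Define the seminorm $q_t(U):=(\sum_{i,j}r_iW_{ij}(t)\|U_i-U_j\|^2)^{1/2}$. Jensen's inequality and $\br^TW(t)=\br^T$ give $\Nr{(I-W(t))U}\le q_t(U)\le2\Nr U$. Since $\br^TA(t)=\br^T$ and $A_{ii}(t)\ge\frac12$,
\begin{equation}\label{eq:B1}
\Nr U^2-\Nr{A(t)U}^2=\sum_ir_i\sum_{j<l}A_{ij}(t)A_{il}(t)\|U_j-U_l\|^2\ge\tfrac12\beta(t)q_t(U)^2.
\end{equation}
These bounds prove~\eqref{eq:one}.

Next, let $\br^TU(s)=0$ and $U(t+1)=A(t)U(t)$ for $t\ge s$. Put $q:=\sum_{t=s}^{s+B-1}q_t(U(t))$. On this window $\Nr{U(t)-U(s)}\le q$, so $\sum_{t=s}^{s+B-1}q_t(U(s))\le(1+2B)q$. By Assumption~\ref{asm:graph}-(b),(c), it follows that
\[\Nr{U(s)}\le\max_{i,j}\|U_i(s)-U_j(s)\|\le Cq.\]
Summing~\eqref{eq:B1} over the window gives
\[\Nr{U(s+B)}^2\le\Nr{U(s)}^2-\frac{\beta(s+B)}{2B}q^2\le e^{-c\beta(s+B)}\Nr{U(s)}^2.\]
Since $B\beta(s+B)\ge\beta[s+B,s+2B)$, iterating this bound gives~\eqref{eq:many}. The first window and an incomplete last window affect only the constant $C$. \done

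\medskip
{\it Proof of Lemma~\ref{lem:phi}}: We first choose the directions. For $m\ge0$, assign the indices $k\in[8^m,8^{m+1})$ to distinct points of a cubic grid in $\R^3$ with $2^{m+1}$ points per side and spacing $8^{-m/2}$. This cube has side at most $2^{1-m/2}$. Place the cubes along a line, leaving a gap $2^{-m/2}$ after the $m$-th one. The resulting set is bounded, and its $k$-th point is at distance at least $k^{-1/2}$ from every other point.

Send this set by a bi-Lipschitz map into a small neighborhood of $(\frac12,\frac12,\frac12,\frac12)$ on the unit sphere of $\R^4$. We obtain unit vectors $\bv_k$ with coordinates at least $\frac14$ such that, for a small $c_0\in(0,\frac13)$,
\begin{equation}\label{eq:sep}
0<\ip{\bv_k}{\bv_l}\le1-3\delta_k\qquad\text{for all }l\ne k.
\end{equation}
Define $\varphi:=\sup_k\varphi_k$, where
\[\varphi_k(u,\by):=\max\big\{(1-\delta_k)|\ip{\bv_k}\by|,\ |\ip{\bv_k}\by|-h_k(3+\sigma_ku)\big\}.\]
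The functions $\varphi_k$ are convex, non-negative, uniformly Lipschitz, and $1$-Lipschitz in $\by$. So $\varphi$ has the same properties. For $|u|\le3$, we have $0\le\varphi(u,\by)\le\|\by\|$, and \eqref{eq:sep} gives
\begin{equation}\label{eq:others}
\varphi_l(u,\by)\le(1-3\delta_k)|s|+\|\by^\perp\|\qquad\text{for all }l\ne k.
\end{equation}

For (a), the subgradient inequality at $(u\pm1,\by)$ gives $|g^u|\le\|\by\|$, and at $(u,0)$ it gives $\ip{\bg^y}\by\ge0$. By~\eqref{eq:others},
\[\varphi(u,s\bv_k)=\varphi_k(u,s\bv_k)=\varphi_k(u,\by)\le\varphi(u,\by).\]
So the subgradient inequality at $(u,s\bv_k)$ gives $\ip{\bg^y}{\by^\perp}\ge0$.

For (b) and (c), first suppose that $s\ne0$ and $\|\by^\perp\|\le\delta_k|s|$. By~\eqref{eq:others}, $\varphi_k$ exceeds every other $\varphi_l$ by at least $\delta_k|s|$ at $(u,\by)$. Hence $\varphi=\varphi_k$ near this point. Since $\varphi_k$ is non-increasing in $\sigma_ku$, we get $-\sigma_kg^u\ge0$. If also $\delta_k|s|>5h_k$, the second entry in the maximum defining $\varphi_k$ is strictly larger than the first, which gives~(c).

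In the remaining case, $\delta_k|s|\le\|\by^\perp\|$. Then $\|\by\|\le2\|\by^\perp\|/\delta_k$, and (b) follows from~(a). \done

\end{document}
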